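# Exact Minimax Strategies Without Invariance: Memoryless Sources and Exponential Families With Quadratic Variance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine in closed form the minimax conditional redundancy of the class of all memoryless sources on a finite alphabet, when the data are strings ending in a terminator symbol. A simple sequential code attains it for every alphabet size, every positive number of conditioning strings, and every horizon. More generally, we obtain the exact minimax Kullback–Leibler risk, and an explicit minimax strategy, for every simple quadratic exponential family other than the multinomial, in every dimension. The value depends only on the sample sizes, the dimension, and the leading coefficient of the variance function. The classical route through constant risk is unavailable here. For negative binomial data we show that no strategy has constant finite risk and that no single prior is minimax at all large sample sizes.**

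***Index Terms*—Conditional redundancy, Kullback–Leibler divergence, memoryless sources, minimax risk, minimum description length (MDL), quadratic variance function, universal coding.**

## I. Introduction

Let $Y_1,Y_2,\ldots$ be independent observations from a distribution $P_\theta$ with unknown parameter. After seeing $Y^m=(Y_1,\ldots,Y_m)$, a strategy $Q$ assigns a distribution to the next $n$ observations. We write $N=m+n$, use natural logarithms, and study

$$R(m,n)=\inf_Q\sup_\theta\ \mathbb E_\theta D\big(P_\theta^{\,n}\,\|\,Q(\cdot\mid Y^m)\big). \tag{1}$$

Liang and Barron [1] solved this problem exactly for location and scale families and for linear regression. A group acts transitively on the parameters of those models, and it supplies a strategy with constant risk. The standard discrete models of data compression have no such group.

We show that exact solutions exist nonetheless. Let $\psi=\Gamma'/\Gamma$ and

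$$\rho(t)=t\psi(t)-t-\log\Gamma(t).$$

Consider a natural exponential family on $\mathbb R^d$ whose covariance matrix, as a function of the mean $\mu$, is $\mu\mu^T/\alpha$ plus an affine function of $\mu$, with $\alpha>0$. We prove that, for all $m,n\ge1$,

$$R(m,n)=\rho(N\alpha)-\rho(m\alpha)+\frac{d-1}{2}\big[\psi(N\alpha)-\psi(m\alpha)\big]. \tag{2}$$

One sequential strategy attains (2) simultaneously for all $m$ and $n$.

### A. Data Compression

The risk in (1) is the expected excess length of a code for the new data, given the old. Memoryless sources on a finite alphabet are the basic example [2], [3]. For a fixed number of symbols, their minimax redundancy is known asymptotically, both without conditioning [4] and for prediction of the next symbol [5]–[7]. Finite cases are treated numerically [8]. See [9] for geometric sources and [10] for recent work on conditioning on batches.

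Suppose instead that one symbol marks the end of a string, as a newline does, and that the amount of data is counted in strings. With $d$ other symbols, and all symbol probabilities unknown, we find

$$R(m,n)=\sum_{i=m}^{N-1}\left(1+\frac12+\cdots+\frac1i-\gamma-\log i+\frac{d-1}{2i}\right), \tag{3}$$

where $\gamma$ is Euler's constant. Thus the minimax redundancy for one string, given one other, is $(d+1)/2-\gamma$. The optimal code uses only the symbol counts. We know of no earlier closed form for the finite-sample minimax expected redundancy of this class.

### B. Density Estimation

Morris [11] showed that there are six one-dimensional families with quadratic variance. The normal and gamma are covered by [1]. Formula (2) settles the negative binomial and the generalized hyperbolic secant. The Poisson is a limiting case, which follows quickly from an inequality of Braess and Sauer [7] and is included for completeness. In dimension $d$, Casalis [12] found $2d+4$ types of simple quadratic families. We cover all except the multinomial.

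Other work has produced asymptotically minimax priors for smooth models [13], [14], and further minimax rules within group models and their restrictions [15], [16]. Poisson and negative binomial prediction are studied in [17], [18]. We borrow the Braess–Sauer pseudocounts, and the practice of expressing predictive risk as an integral along a Lévy process [19], [20]. The new step is an exact comparison, at every sample size, with the gamma family that appears at the boundary of the parameter space.

### C. Minimum Description Length

Choosing between the Poisson and geometric models is a standard test of MDL when the unconditional complexity is infinite [21]. Our strategies give conditional description lengths that are exactly minimax for both, with no restriction on the parameters and no knowledge of the horizon. For pointwise regret the situation is different: Bartlett *et al.* [22] show that, among one-dimensional exponential families, horizon-independent optimality holds only for the normal, gamma, and Tweedie-$3/2$ families.

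Section II collects the tools, and Section III gives the code for memoryless sources. Section IV treats the one-parameter families. Section V proves (2), including the lower bound. Section VI shows that constant-risk and fixed-prior methods cannot give these results. Section VII concludes, and elementary inequalities are proved in the Appendices.

## II. Five Families and Two Inequalities

Let $G_t$ denote a gamma variable with shape $t$ and unit scale. We use five exponential families of Lévy processes $(S_t)$ and call $t>0$ the *shape*.

- *Normal:* $S_t\sim N(t\xi,t)$.
- *Poisson:* $S_t$ is Poisson with mean $t\lambda$.
- *Gamma:* $S_t=\sigma G_t$.
- *Negative binomial:* $P(S_t=k)=\frac{\Gamma(t+k)}{\Gamma(t)k!}p^kq^t$, with $q=1-p$.
- *Hyperbolic secant:* $\mathbb Ee^{zS_t}=(\cos\theta/\cos(\theta+z))^t$, with $|\theta|<\pi/2$. The likelihood is proportional to $e^{\theta S_t}\cos^t\theta$.

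By *prediction from $a$ to $b$* we mean prediction, given $S_a$, of the increments over a prescribed finite partition of $[a,b]$. For normal and gamma data, the strategies of [1] use the priors $d\xi$ and $d\sigma/\sigma$. Direct calculation gives their constant risks as $\frac12\log(b/a)$ and $\rho(b)-\rho(a)$, respectively.

Put

$$\omega(u)=\frac{u}{1-e^{-u}}=u+\frac{u}{e^u-1}=e^{u/2}\frac{u/2}{\sinh(u/2)},\qquad u>0.$$

This function is convex and satisfies $0<\omega'\le1$, $\omega\le e^{u/2}$, and $\omega'/\omega\le1/2$. The last ratio tends to $1/2$ as $u\to0$. The standard integral for $\psi'$ and an integration by parts give

$$\psi'(t)=\int_0^\infty e^{-tu}\omega(u)\,du,\qquad \rho'(t)=t\psi'(t)-1=\int_0^\infty e^{-tu}\omega'(u)\,du. \tag{4}$$

We repeatedly use the substitutions

$$v=e^u-1,\qquad w=w_c(u)=\log(1+cv),\qquad \frac{du}{1-e^{-u}}=\frac{dv}{v}=\frac{dw}{1-e^{-w}}. \tag{5}$$

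A negative binomial $S_t$ is conditionally Poisson with mean $(p/q)G_t$. Hence

$$\mathbb Ee^{-u(t+S_t)}=e^{-tw_c(u)},\qquad c=1/q. \tag{6}$$

It follows that a unit-scale gamma variable with random shape $t+S_t$ has the law of $cG_t$.

Define

$$x_0=\tfrac12,\qquad x_1=2,\qquad x_k=k+\tfrac34\quad(k\ge2),\qquad b_k=x_k-k-\tfrac12\ge0. \tag{7}$$

*Lemma 1:* If $K$ is Poisson with mean $\lambda>0$, then

$$\mathbb E\log x_K\ge\log\lambda+\frac{\mathbb Eb_K}{\lambda}.$$

Equivalently, $\mathbb E\ell(\lambda,x_K)\le1/2$, where $\ell(\lambda,x)=\lambda\log(\lambda/x)-\lambda+x$.

This is the Poisson limit of the bound in [7]. A short independent proof is given in Appendix A.

*Lemma 2:* Let $0<a<b$ and $c\ge1$. Suppose that $T_a\le T_b$ satisfy $\mathbb Ee^{-uT_t}=e^{-tw_c(u)}$ for $t=a,b$. Then

$$\mathbb E[\rho(T_b)-\rho(T_a)]\le\tfrac12[\psi(b)-\psi(a)],$$

and the left side tends to the right side as $c\to\infty$.

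*Proof:* By (4) and (5), the left side equals

$$\int_0^\infty(e^{-aw}-e^{-bw})\frac{\omega'(u)}{u}\,du=\int_0^\infty\frac{e^{-aw}-e^{-bw}}{1-e^{-w}}\,\frac{\omega'(u)}{\omega(u)}\,dw.$$

Without the factor $\omega'/\omega$, the last integral is $\psi(b)-\psi(a)$. That factor is at most $1/2$. For fixed $w$ it tends to $1/2$ as $c\to\infty$, because then $u\to0$. ∎

## III. Exact Minimax Codes for Memoryless Sources

A source emits independent symbols from $\{0,1,\ldots,d\}$ with probabilities $\theta_0,\ldots,\theta_d$, where $\theta_0>0$. Each occurrence of $0$ ends a string, and $Y_i$ is the $i$th string.

Let $n_j$ count the occurrences of $j$ so far, including those in the conditioning strings. Thus $n_0\ge1$. Predict the next symbol by

$$Q(\text{symbol}=j\mid\text{symbol}\le j)=\frac{x_{n_j}}{x_{n_j}+n_0+\cdots+n_{j-1}},\qquad j=d,\ldots,1. \tag{8}$$

*Theorem 1:* For all $d,m,n\ge1$, the minimax conditional redundancy of this class is (3), and the code (8) attains it.

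We begin with two symbols.

*Lemma 3:* Apply (8) to independent bits with $P(1)=p<1$. For every $l\ge1$, the redundancy of the run following the $l$th zero, up to and including the next zero, is less than

$$\psi(l+1)-\log l=\rho(l+1)-\rho(l).$$

*Proof:* We use the standard inequality $\log(y+1/2)<\psi(y+1)$. It settles the case $p=0$, where the redundancy is $\log(l+1/2)-\log l$. Assume $p>0$ and put $\mu=p/q$.

The state with $k$ ones and $l$ zeros is visited with probability $\binom{k+l}{k}p^kq^l=P(K=k)/q$, where $K$ is negative binomial with shape $l+1$. The redundancy $r_l$ therefore satisfies

$$q\,r_l=p\log p+q\log q-q\log l-p\,\mathbb E\log x_K+\mathbb E\log(x_K+l). \tag{9}$$

We have $\log(x_k+l)<\psi(k+l+1)+b_k/(k+l)$. The remark after (6) gives $\mathbb E\psi(K+l+1)=\psi(l+1)-\log q$. Thus

$$\mathbb E\log(x_K+l)<\psi(l+1)-\log q+\mathbb E\frac{b_K}{K+l}. \tag{10}$$

Now represent $K$ as Poisson with random mean $\mu G$, where $G=G_{l+1}$. Given $K$, the variable $G$ is gamma with shape $K+l+1$ and rate $1/q$. Hence $\mathbb E[1/(\mu G)\mid K]=1/(p(K+l))$. Lemma 1, applied conditionally on $G$, gives

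$$p\,\mathbb E\log x_K\ge p\log\mu+p\psi(l+1)+\mathbb E\frac{b_K}{K+l}. \tag{11}$$

When (10) and (11) are substituted in (9), the terms involving $b_K$ cancel, leaving $q\,r_l<q[\psi(l+1)-\log l]$. ∎

*Proof of Theorem 1:* Generate the source from independent Bernoulli sequences $B^1,\ldots,B^d$, where $B^j$ has success probability $\theta_j/(\theta_0+\cdots+\theta_j)$. To produce a symbol, read one new bit from each of $B^d,B^{d-1},\ldots$ in turn. Stop at the first one and output the index of its sequence. If all $d$ bits are zero, output $0$. Rule (8) applies the binary rule separately to each sequence.

At the end of the $i$th string, the last bit read from each sequence is a zero. Let $T_i^j$ be the number of zeros read from $B^j$ by then. We have $T_i^1=i$, and $T_i^j$ is the position of the $T_i^{j-1}$th zero of $B^{j-1}$. In particular, $(T_m^j,T_N^j)$ is independent of $B^j$. By Lemma 3, the total redundancy is at most

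$$\sum_{j=1}^d\mathbb E[\rho(T_N^j)-\rho(T_m^j)].$$

The variable $T_i^j-i$ counts the symbols $1,\ldots,j-1$ in $i$ strings, so it is negative binomial with shape $i$. Lemma 2 bounds each term with $j\ge2$ by $\frac12[\psi(N)-\psi(m)]$. This gives (2) with $\alpha=1$, which is (3), as an upper bound.

The symbol counts of a string are sufficient, and they form the negative multinomial family with $\alpha=1$. The matching lower bound on Bayes risks is proved in Section V. ∎

## IV. Strategies for One-Parameter Families

We now show that hyperbolic secant and negative binomial data can be predicted from $a$ to $b$ with risk below that of gamma data, for all real $0<a<b$. Both proofs use one identity, with a complex parameter in the first case and a real parameter in the second.

Fix $t>0$. Let $X=G_t+UG_1'$, where the three variables are independent, $U$ is uniform on $[0,1]$, and $G_1'$ is standard exponential. Then

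$$\mathbb Ee^{-yX}=(1+y)^{-t}\frac{\log(1+y)}{y}\quad(\operatorname{Re}y>0),\qquad \mathbb E\log X=\psi(t)+\rho'(t). \tag{12}$$

To obtain the second formula, note that the gamma Lévy measure $e^{-y}dy/y$ gives $\partial_t\mathbb Ef(G_t)=\mathbb Ef'(X)$. Take $f(g)=g\log g-g$, for which $\mathbb Ef(G_t)=t\psi(t)+1-t$.

*Lemma 4:* For $\operatorname{Re}c>0$ and $\beta>0$, let $w=w_c(u)$ and

$$J_\beta=\int_0^\infty\left[ce^{-u}-\frac{e^{-\beta u}we^{-tw}}{1-e^{-u}}\right]\frac{du}{u},\qquad \tau_\beta(u)=\frac1{e^u-1}-\frac{e^{-\beta u}}u.$$

Then

$$J_\beta=c\,[\log c+\psi(t)+\rho'(t)]+\int_0^\infty we^{-tw}\tau_\beta(u)\frac{du}{1-e^{-u}}. \tag{13}$$

*Proof:* By (12), $we^{-tw}=cv\,\mathbb Ee^{-cvX}$. Using (5), the difference between $J_\beta$ and the last integral is

$$c\lim_{\epsilon\downarrow0}\left[\int_\epsilon^\infty e^{-u}\frac{du}u-\int_{e^\epsilon-1}^\infty\mathbb Ee^{-cvX}\frac{dv}v\right].$$

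The ratio of the two lower limits tends to one, so Frullani's formula evaluates this as $c\,\mathbb E\log(cX)$. Now apply (12). ∎

### A. Hyperbolic Secant

*Proposition 1:* The Bayes strategy for Jeffreys' prior $d\theta/\cos\theta$ predicts from $a$ to $b$ with risk less than $\rho(b)-\rho(a)$ at every $\theta$.

*Proof:* Cauchy's beta integral gives

$$W_t(s)=\int_{-\pi/2}^{\pi/2}e^{\theta s}\cos^{t-1}\theta\,d\theta=\frac{\pi2^{1-t}\Gamma(t)}{|\Gamma((t+1+is)/2)|^2}.$$

The risk is $F(b)-F(a)$, where $F(t)=\mathbb E\log[e^{\theta S_t}\cos^t\theta/W_t(S_t)]$. With $Z_t=(t+iS_t)/2$,

$$F(t)=t[\theta\tan\theta+\log(2\cos\theta)]-\log(2\pi\Gamma(t))+2\operatorname{Re}\mathbb E\log\Gamma(Z_t+\tfrac12).$$

Put $c=(1+i\tan\theta)/2$. Then $\mathbb EZ_t=tc$ and $\mathbb Ee^{-uZ_t}=e^{-tw_c(u)}$. Malmstén's formula

$$\log\Gamma(z)=\int_0^\infty\left[(z-1)e^{-u}-\frac{e^{-u}-e^{-zu}}{1-e^{-u}}\right]\frac{du}u,\qquad\operatorname{Re}z>0,$$

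shows that $\partial_t\mathbb E\log\Gamma(Z_t+\frac12)=J_{1/2}$. The interchanges are justified because $S_t$ has a second moment and the integrands decay exponentially.

Since $2\operatorname{Re}c=1$ and $2\operatorname{Re}(c\log c)=-\theta\tan\theta-\log(2\cos\theta)$, Lemma 4 yields

$$\rho'(t)-F'(t)=2\operatorname{Re}\mathbb E\int_0^\infty cv\,e^{-cvX}g(v)\,dv, \tag{14}$$

where

$$g(v)=\frac1v\left[\frac1{\sqrt{1+v}\,\log(1+v)}-\frac1v\right].$$

The function $g$ is analytic off $(-\infty,-1]$, vanishes at infinity, and is $O(|1+v|^{-1/2})$ near $-1$. Cauchy's formula around the cut gives

$$g(v)=\int_0^\infty\frac{\kappa(z)\,dz}{v+1+z},\qquad \kappa(z)=\frac{-\log z}{\pi\sqrt z\,(1+z)(\pi^2+\log^2z)}.$$

The signed measure $\kappa(z)\,dz$ is positive on $(0,1)$ and changes sign under $z\mapsto1/z$. Therefore $g(v)=\int_0^\infty e^{-vy}\eta(y)\,dy$, with

$$\eta(y)=\int_0^1\kappa(z)\big[e^{-(1+z)y}-e^{-(1+1/z)y}\big]dz>0.$$

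The right side of (14) is consequently $2\mathbb E\int_0^\infty\operatorname{Re}[c/(cX+y)^2]\,\eta(y)\,dy$. This is positive, because

$$\operatorname{Re}\frac{c}{(cX+y)^2}=\frac{|c|^2X^2/2+2|c|^2Xy+y^2/2}{|cX+y|^4}>0.$$

Hence $F'<\rho'$. ∎

### B. Poisson and Negative Binomial

Here we predict with a Markov jump process started from $S_a$. Let $\nu_k$ be the true rate of jumps of size $k$, and let $\hat\nu_k(t,s)$ be the predicted rate in state $s$. The likelihood formula for jump processes gives the divergence between the path laws as

$$\int_a^b r(t)\,dt,\qquad r(t)=\mathbb E\sum_{k\ge1}\ell\big(\nu_k,\hat\nu_k(t,S_t)\big). \tag{15}$$

Passing to finitely many increments can only reduce the divergence.

For Poisson data, use unit jumps at rate $x_s/t$. Lemma 1 gives $r(t)\le1/(2t)$, so the risk is at most $\frac12\log(b/a)$.

For negative binomial data, $\nu_k=p^k/k$. Put $\beta=3/4$ and use

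$$\hat\nu_k(t,s)=\frac1k\prod_{j=s}^{s+k-1}\frac{x_j}{j+t+\beta}. \tag{16}$$

Replacing every $x_j$ by $j+\beta$ would give the Bayes rates for the posterior $\operatorname{Beta}(s+\beta,t)$ on $p$. Their sum over $k$ is the posterior mean of $-\log(1-p)$, namely

$$A^\circ(s)=\psi(s+t+\beta)-\psi(t).$$

The rates (16) agree with these Bayes rates when $s\ge2$. From such a state the predicted process is a mixture of negative binomial processes, so it does not explode.

*Proposition 2:* Strategy (16) predicts from $a$ to $b$ with risk less than $\rho(b)-\rho(a)$ at every $p\in(0,1)$.

*Proof:* We show that $r(t)<\rho'(t)$. Write $\mu=p/q$, $c=1/q$, $L=\log c$, and $A(s)=\sum_k\hat\nu_k(t,s)$.

*Step 1: Reduction to Lemma 1.* The mean rate of jumps from a state at most $j$ to a state above $j$ is

$$f_j=\sum_{s\le j}P(S_t=s)\sum_{k>j-s}\frac{p^k}{k}.$$

Its generating function is

$$\sum_jf_jz^j=(1+\mu(1-z))^{-t}\,\frac{\log(1+\mu(1-z))}{1-z}. \tag{17}$$

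By (12), $f_j=\mu P(K=j)$, where $K$ is conditionally Poisson with mean $\mu X$. Thus (15) becomes

$$r(t)=\mu\log p-L+\mathbb EA(S_t)+\mu\mathbb E\log(K+t+\beta)-\mu\mathbb E\log x_K.$$

Lemma 1 and (12) give

$$\mu\mathbb E\log x_K\ge\mu[\log\mu+\psi(t)+\rho'(t)]+\mathbb E(b_K/X).$$

Next, (17) implies $\mu\mathbb Ee^{-u(K+t)}=e^{-tw}(w-u)/(1-e^{-u})$. Combine this with (6) and the formulas

$$\log y=\int_0^\infty(e^{-u}-e^{-yu})\frac{du}u,\qquad \psi(y)=\int_0^\infty\left[\frac{e^{-u}}u-\frac{e^{-yu}}{1-e^{-u}}\right]du.$$

The result is $\mu\mathbb E\log(K+t+\beta)+\mathbb E\psi(S_t+t+\beta)=J_\beta$. Since $c=1+\mu$, Lemma 4 now gives

$$r(t)-\rho'(t)\le\int_0^\infty e^{-tw}\omega(w)\tau_\beta(u)\,dw-\mathbb E\frac{b_K}X+\mathbb E(A-A^\circ)(S_t). \tag{18}$$

*Step 2: The three terms of (18).* Appendix B shows that

$$4\tau_\beta(u)\le e^{-\beta u}. \tag{19}$$

By (7) and (12),

$$4\,\mathbb E\frac{b_K}X=\mathbb E\frac{1-e^{-\mu X}}X+\mu\mathbb Ee^{-\mu X}=\int_0^Le^{-tw}\omega(w)\,dw+q^tL. \tag{20}$$

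The difference $A-A^\circ$ vanishes except at $0$ and $1$, which have probabilities $q^t$ and $tpq^t$. Because $x_0/\beta=2/3$ and $x_1/(1+\beta)=8/7$,

$$(A-A^\circ)(0)=-\frac5{21}A^\circ(0)-\frac1{14(t+\beta)},\qquad (A-A^\circ)(1)=\frac17A^\circ(1).$$

Concavity of $\psi$ and the identity $\psi(y+1)-\psi(y)=1/y$ give $A^\circ(0)\ge\beta/t$ and $A^\circ(1)\le1/t+\beta/(t+\beta)$. Consequently,

$$4\,\mathbb E(A-A^\circ)(S_t)\le q^t(p-M),\qquad M=\frac5{7t}+\frac{2/7+9p/28}{t+\beta}. \tag{21}$$

Together, (18)–(21) show that

$$4[r(t)-\rho'(t)]\le\int_L^\infty e^{-tw-\beta u}\omega(w)\,dw-\int_0^Le^{-tw}(1-e^{-\beta u})\omega(w)\,dw-q^t(L-p+M). \tag{22}$$

*Step 3: The two integrals of (22).* For $0<w<L$ we have $0<v<p$ and $\omega(w)\,dw=w\,dv/v$. Also $e^{-tw}\ge q^t$, and by concavity $1-e^{-\beta u}=1-(1+v)^{-\beta}\ge(1-2^{-\beta})v\ge2v/5$. The second integral is therefore at least

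$$\frac25q^t\int_0^p\log(1+v/q)\,dv=\frac25q^t(L-p).$$

In the first integral put $w=L+y$, so that $e^u=p+e^y$. Since $L>p$ and $\omega'\le1$, we have $\omega(y+L)\le\omega(y+p)+L-p$. Appendix B shows that

$$\frac{\omega(y+p)}{(p+e^y)^{\beta}}\le\frac57+\left(\frac27+\frac{9p}{28}\right)e^{-\beta y}. \tag{23}$$

Hence the first integral is at most $q^t[M+\frac43(L-p)]$. Substituting both bounds in (22) gives

$$4[r(t)-\rho'(t)]\le q^t(L-p)\left(\frac43-\frac25-1\right)<0.\qquad∎$$

## V. Exact Minimax Rules in Every Dimension

*Theorem 2:* Suppose a natural exponential family on $\mathbb R^d$ has variance function $\mu\mu^T/\alpha$ plus an affine function of $\mu$, where $0<\alpha\le\infty$. For all $m,n\ge1$, its minimax risk is (2), interpreted as $\frac d2\log(N/m)$ when $\alpha=\infty$. One sequential strategy attains this value for all $m$ and $n$.

We use the classification of Casalis [12]. Up to an invertible affine transformation, which does not affect (1), the families with $\alpha=\infty$ are the products of Poisson and normal location families. Those with $0<\alpha<\infty$ are the following.

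1) The negative multinomial family of shape $\alpha$. Given the preceding coordinates, $Y^{(j)}$ is negative binomial with shape $\alpha+Y^{(1)}+\cdots+Y^{(j-1)}$.
2) The first $k$ coordinates are as in 1), where $0\le k<d$. Given them, $Y^{(k+1)}$ is gamma with shape $\alpha+Y^{(1)}+\cdots+Y^{(k)}$. The remaining coordinates are conditionally independent normals with shape $Y^{(k+1)}$.
3) The first $d-1$ coordinates are as in 1). Given them, $Y^{(d)}$ is hyperbolic secant with shape $\alpha+Y^{(1)}+\cdots+Y^{(d-1)}$.

In each case, every conditional distribution has its own parameter, and these parameters vary freely.

For a prior on one of the families in Section II, let $I(t)$ be the mutual information between the parameter and $S_t$. The Bayes risk for prediction from $a$ to $b$ is $I(b)-I(a)\ge0$.

*Lemma 5:* Fix $\epsilon>0$ and finitely many pairs $0<a<b$. In the gamma, negative binomial, and hyperbolic secant families, there is a finitely supported prior with

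$$I(b)-I(a)\ge\rho(b)-\rho(a)-\epsilon$$

for all these pairs. In the negative binomial case it can be supported on $\{q<\epsilon\}$.

*Proof:* Consider first the gamma family. The differential entropy of $\log G_t$ is $-\rho(t)$, and its variance is $\psi'(t)$. Writing $h$ for differential entropy, we have

$$I(t)=h(\log\sigma+\log G_t)+\rho(t).$$

Take finitely supported laws for $\log\sigma$ that converge to $N(0,k)$ weakly and in variance. Lower semicontinuity of mutual information, together with the fact that adding independent noise does not decrease entropy, gives

$$\liminf I(b)\ge\tfrac12\log(2\pi ek)+\rho(b).$$

The Gaussian maximum entropy bound gives

$$\limsup I(a)\le\tfrac12\log\big(2\pi e(k+\psi'(a))\big)+\rho(a).$$

Choosing $k$ large proves the gamma case.

Fix the resulting finite prior on $\sigma$. Transfer it to the other two families by setting $p/q=C\sigma$ or $\theta=\pi/2-1/(C\sigma)$, and let $C\to\infty$. Characteristic functions show that $S_t/C$ converges in law to $\sigma G_t$. At $S_t=Cy$, the posterior converges to the one with likelihood $\sigma^{-t}e^{-y/\sigma}$, uniformly for bounded $y$. Entropy is bounded and continuous on a finite probability simplex, so $I(t)$ converges to its gamma value. ∎

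*Proof of Theorem 2:* Assume first that $\alpha<\infty$. Let $T_i^j$ be the sum of the conditional shapes of coordinate $j$ in the first $i$ observations. Given coordinates $1,\ldots,j-1$ of all observations, the values of coordinate $j$ are the increments of a Lévy process between the times $T_i^j$.

*Upper bound.* Predict each coordinate with its strategy from Section II or IV. Predicting coordinate $j$ of an observation uses only the earlier observations and the preceding coordinates of that observation. The resulting strategy is therefore sequential and depends on neither $m$ nor $n$. By the chain rule, its risk is the sum of the coordinate risks, which are bounded as follows.

- For $j=1$ we have $T_i^1=i\alpha$, and the contribution is at most $\rho(N\alpha)-\rho(m\alpha)$.
- For a nonnormal coordinate $j\ge2$, all preceding coordinates are negative binomial, say with parameters $q_1,\ldots,q_{j-1}$. Iterating (6) and using $w_c\circ w_{c'}=w_{cc'}$ gives $\mathbb Ee^{-uT_i^j}=e^{-i\alpha w_c(u)}$, with $c=1/(q_1\cdots q_{j-1})$. By Lemma 2, the contribution is at most
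$$\mathbb E[\rho(T_N^j)-\rho(T_m^j)]\le\tfrac12[\psi(N\alpha)-\psi(m\alpha)]. \tag{24}$$
- For a normal coordinate, $T_i^j$ is distributed as a fixed multiple of $G_{i\alpha}$, by the remark after (6). The contribution is $\frac12\mathbb E\log(T_N^j/T_m^j)$, which equals the right side of (24).

These bounds sum to (2).

*Lower bound.* Give the $d$ parameters independent priors. Both the likelihood and the Bayes mixture then factor over the coordinates, so the Bayes risk is

$$\sum_{j=1}^d\mathbb E[I_j(T_N^j)-I_j(T_m^j)]. \tag{25}$$

The law of $(T_m^j,T_N^j)$ depends only on the preceding priors, so we may choose the priors in order. By Lemma 5, the first can make its term at least $\rho(N\alpha)-\rho(m\alpha)-\epsilon$. If the first coordinate is negative binomial, we also require $q_1<\epsilon$.

For a nonnormal coordinate $j\ge2$, the pair $(T_m^j,T_N^j)$ takes countably many values. Choose finitely many that account for all but $\epsilon$ of $\mathbb E[\rho(T_N^j)-\rho(T_m^j)]$, and apply Lemma 5 to them. The other values contribute nonnegative amounts. Thus the $j$th term of (25) is at least

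$$\mathbb E[\rho(T_N^j)-\rho(T_m^j)]-2\epsilon.$$

Since $c>1/\epsilon$, Lemma 2 shows that this tends to the right side of (24) as $\epsilon\to0$.

For a normal coordinate, the prior $N(0,k)$ gives $I_j(t)=\frac12\log(1+kt)$. As $k\to\infty$, its term increases to the right side of (24). The Bayes risks therefore approach (2). This also supplies the lower bound in Theorem 1.

When $\alpha=\infty$, the coordinates are independent, and our strategies have risk at most $\frac12\log(N/m)$ for each. Normal priors approach this bound for normal coordinates. For a Poisson coordinate, use finitely supported approximations to the same priors and set $\lambda=C+\xi\sqrt C$. As $C\to\infty$, the posterior argument of Lemma 5 applies to $(S_t-Ct)/\sqrt C$ and gives the same lower bound. ∎

*Remark:* The same factorization shows that these minimax values add over products with separate parameters. For example, for a binary Markov source parsed into pairs of runs, with a known starting symbol, the minimax conditional redundancy is exactly twice (3) with $d=1$.

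## VI. Constant Risk and Bayes Strategies

The strategies of [1] have constant risk and arise from a prior that does not depend on the sample sizes. For discrete data, both properties must be given up.

*Theorem 3:* Consider observations of a fixed shape from one of the five families in Section II.

1) In the Poisson and negative binomial families, no strategy has constant finite risk.
2) There is a prior, possibly improper, whose Bayes strategy is minimax for $n=1$ and all sufficiently large $m$ if and only if the family is normal, gamma, or hyperbolic secant.

*Proof:* For 1), write the probabilities as $a_yz^y/C(z)$, and let $H(z)$ be their entropy. The risk equals $-nH(z)$ plus $C(z)^{-N}$ times a power series in $z$ with nonnegative coefficients. If the risk is finite, the second term is analytic near zero. The first is not, since $H(z)$ is asymptotic to a positive multiple of $z\log(1/z)$. Their sum cannot be constant.

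For 2), sufficiency follows from Section II, Proposition 1, and Theorem 2. Suppose that such a prior exists in one of the two discrete families. Let $Q_m(\cdot\mid k)$ be its prediction after $m$ observations with sum $k$, and put

$$y_k(m)=m[1-Q_m(0\mid k)],\qquad z_k(m)=mQ_m(1\mid k).$$

Take the parameter with mean $\lambda/m$. As $m\to\infty$, the sum of the observations tends in law to a Poisson variable $K$ with mean $\lambda$, and both $mP(Y\ge1)$ and $mP(Y=1)$ tend to $\lambda$. By Theorem 2, $m$ times the risk is at most $1/2+o(1)$.

The divergence between Bernoulli laws with parameters $s$ and $s'$ is at least $\ell(s,s')$. Apply this to the events $\{Y\ge1\}$ and $\{Y=1\}$. It follows that, for each $k$, the sequences $y_k(m)$ and $z_k(m)$ are eventually bounded away from zero and infinity. It also follows that, for each fixed $J$,

$$\sum_{k\le J}P(K=k)\,\ell(\lambda,y_k(m))\le\tfrac12+o(1). \tag{26}$$

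A Bayes mixture is exchangeable, so $Q_m(1\mid k)Q_{m+1}(0\mid k+1)=Q_m(0\mid k)Q_{m+1}(1\mid k)$. Taking logarithms gives

$$\log\frac{z_k(m+1)}{z_k(m)}=\frac{1+y_k(m)}m-\frac{y_{k+1}(m+1)}{m+1}+O(m^{-2}). \tag{27}$$

Choose a sequence of integers $m'\to\infty$ along which $(\log m')^{-1}\sum_{m\le m'}y_k(m)/m$ converges for every $k$, say to $\bar y_k$. The left side of (27) has bounded partial sums, so $\bar y_{k+1}=\bar y_k+1$. Thus $\bar y_k=k+a$ for some $a>0$. By (26) and the convexity of $\ell(\lambda,\cdot)$,

$$\mathbb E\ell(\lambda,K+a)\le\tfrac12\qquad\text{for every }\lambda>0.$$

This is impossible, for the reason found by Krichevsky [5]. Letting $\lambda\to0$ forces $a\le1/2$. But as $\lambda\to\infty$, Taylor expansion gives

$$\mathbb E\ell(\lambda,K+a)=\frac12+\frac{6a^2-12a+5}{12\lambda}+O(\lambda^{-2}),$$

and $6a^2-12a+5>0$ when $a\le1/2$. ∎

## VII. Discussion and Conclusion

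A model need not be invariant to have an exact minimax strategy. In the families treated here, invariant models appear as limits at the boundary of the parameter space, and these limits determine the minimax value. The work lies in showing that no interior parameter is harder, at any sample size.

Several questions remain open. Our formula for memoryless sources counts strings. A fixed number of symbols corresponds to the multinomial family, whose quadratic coefficient is negative, and we obtain no exact value for it. We have not studied the admissibility of our strategies. Finally, many exponential families with nonquadratic variance also have gamma limits, and it would be useful to know which of them share the gamma minimax value.

## Appendix A

*Proof of Lemma 1:* Let $f(\lambda)=\mathbb E\log x_K-\log\lambda-\mathbb Eb_K/\lambda$, which tends to zero as $\lambda\to\infty$. The Poisson identities $\partial_\lambda\mathbb Eg(K)=\mathbb E[g(K+1)-g(K)]$ and $\lambda\mathbb Eg(K)=\mathbb E[Kg(K-1)]$ give $\lambda^2f'(\lambda)=\mathbb E\phi_K$, where

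$$\phi_k=k(k-1)\log\frac{x_{k-1}}{x_{k-2}}-k-k(b_k-b_{k-1})+b_k$$

and terms with zero coefficient are omitted. In particular, $\phi_0=0$, $\phi_1=-1$, and

$$\frac{\phi_2}{2}=\log4-\frac58<0.762,\qquad \frac{\phi_3}{6}=\log\frac{11}8-\frac{11}{24}<-0.139,$$

$$\frac{\phi_4}{24}=\frac12\log\frac{15}{11}-\frac5{32}<-0.001.$$

For $k\ge5$, put $s=k-3/4$. Then

$$\log\frac{s+1/2}{s-1/2}\le\frac1s+\frac1{3s(4s^2-1)},\qquad k(k-1)=s^2+\frac s2-\frac3{16}\le\frac{4s^2-1}2.$$

Hence $\phi_k\le-3/(16s)+1/(6s)<0$. It follows that

$$-f'(\lambda)\ge e^{-\lambda}\Phi(\lambda),\qquad \Phi(\lambda)=\frac1\lambda-0.762+0.139\lambda+0.001\lambda^2.$$

The function $\Phi$ is convex, with $\Phi(2.2)>0$, $\Phi(2.7)<0$, and $\Phi(3.2)>0$. It is therefore positive outside $(2.2,3.2)$. For $\lambda\ge2.2$, Jensen's inequality gives

$$f(\lambda)\ge\int_\lambda^\infty e^{-y}\Phi(y)\,dy\ge e^{-\lambda}\Phi(\lambda+1)>0.$$

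On $(0,2.2]$ the function $f$ is decreasing, so it is positive there as well. ∎

## Appendix B

*Proof of (19):* With $s=u/4$, the inequality is equivalent to $se^s\le(1+s)\sinh s\cosh s$. This holds because $s\le\sinh s$ and $e^s=(1+\tanh s)\cosh s\le(1+s)\cosh s$. ∎

*Proof of (23):* Put $g(y)=(5e^{3y/4}+2)/7$. By the arithmetic–geometric mean inequality, $g(y)\ge e^{15y/28}\ge e^{y/2}$. It suffices to show that

$$\omega(y+p)\le(1+pe^{-y})^{3/4}g(y)+\frac{9p}{28},\qquad y\ge0,\quad 0\le p\le1.$$

The left side is convex in $p$ and the right side is concave, so only the endpoints need checking. At $p=0$, we have $\omega(y)\le e^{y/2}\le g(y)$.

At $p=1$, the left side is at most $y+1+e^{-(y+1)/2}$. Since $(1+z)^{3/4}\ge1+2z/3$ on $[0,1]$, the right side is at least $g(y)+\frac23e^{-y/2}+\frac9{28}$. The claim follows from $e^{-1/2}<2/3$ and

$$g(y)-1-y\ge-\frac{13}{28}y+\frac{y^2}5\ge-\frac54\left(\frac{13}{28}\right)^2>-\frac9{28}.\qquad∎$$

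## References

[1] F. Liang and A. Barron, "Exact minimax strategies for predictive density estimation, data compression, and model selection," *IEEE Trans. Inform. Theory*, vol. 50, pp. 2708–2726, 2004.

[2] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inform. Theory*, vol. 19, pp. 783–795, 1973.

[3] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, pp. 199–207, 1981.

[4] Q. Xie and A. R. Barron, "Minimax redundancy for the class of memoryless sources," *IEEE Trans. Inform. Theory*, vol. 43, pp. 646–657, 1997.

[5] R. E. Krichevsky, "Laplace's law of succession and universal encoding," *IEEE Trans. Inform. Theory*, vol. 44, pp. 296–303, 1998.

[6] D. Braess, J. Forster, T. Sauer, and H. U. Simon, "How to achieve minimax expected Kullback–Leibler distance from an unknown finite distribution," in *Proc. Algorithmic Learning Theory*, 2002.

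[7] D. Braess and T. Sauer, "Bernstein polynomials and learning theory," *J. Approx. Theory*, vol. 128, pp. 187–206, 2004.

[8] L. D. Davisson and A. Leon-Garcia, "A source matching approach to finding minimax codes," *IEEE Trans. Inform. Theory*, vol. 26, pp. 166–174, 1980.

[9] N. Merhav, G. Seroussi, and M. J. Weinberger, "Coding of sources with two-sided geometric distributions and unknown parameters," *IEEE Trans. Inform. Theory*, vol. 46, pp. 229–236, 2000.

[10] M. Bondaschi and M. Gastpar, "Batch universal prediction via conditional additive smoothing," arXiv:2610.41859, 2026.

[11] C. N. Morris, "Natural exponential families with quadratic variance functions," *Ann. Statist.*, vol. 10, pp. 65–80, 1982.

[12] M. Casalis, "The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$," *Ann. Statist.*, vol. 24, pp. 1828–1854, 1996.

[13] J. A. Hartigan, "The maximum likelihood prior," *Ann. Statist.*, vol. 26, pp. 2083–2103, 1998.

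[14] M. Aslan, "Asymptotically minimax Bayes predictive densities," *Ann. Statist.*, vol. 34, pp. 2921–2938, 2006.

[15] E. I. George, F. Liang, and X. Xu, "Improved minimax predictive densities under Kullback–Leibler loss," *Ann. Statist.*, vol. 34, pp. 78–91, 2006.

[16] T. Kubokawa, É. Marchand, W. E. Strawderman, and J.-P. Turcotte, "Minimaxity in predictive density estimation with parametric constraints," *J. Multivariate Anal.*, vol. 116, pp. 382–397, 2013.

[17] X. Li and F. Komaki, "Improved nearly minimax prediction for independent Poisson processes under Kullback–Leibler loss," preprint.

[18] Y. Hamura and T. Kubokawa, "Bayesian predictive distribution for a negative binomial model," *Math. Methods Statist.*, vol. 28, pp. 1–17, 2019.

[19] J. Jiao, K. Venkat, and T. Weissman, "Relations between information and estimation in discrete-time Lévy channels," *IEEE Trans. Inform. Theory*, vol. 63, pp. 3579–3594, 2017.

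[20] F. Komaki, "Bayesian prediction in gamma models: Admissibility and infinitesimal prediction," arXiv:2606.18700, 2026.

[21] S. de Rooij and P. Grünwald, "An empirical study of minimum description length model selection with infinite parametric complexity," *J. Math. Psychol.*, vol. 50, pp. 180–192, 2006.

[22] P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski, "Horizon-independent optimal prediction with log-loss in exponential families," in *Proc. Conf. Learning Theory*, 2013.
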